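# HOW MUCH REGRET MUST A GFLOWNET PAY? MINIMAX BOUNDS FREE OF THE HORIZON AND THE TRAJECTORY BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regret of a Generative Flow Network (GFlowNet) is the cumulative KL divergence from its trajectory distributions to the reward-proportional target. For a $d$-dimensional linear representation, a recent analysis bounds the regret after $K$ trajectories by $O(g^2H^2d\log K)$. Here $H$ is the horizon, and the value range $g$ itself grows with $H$. That analysis leaves matching bounds in a common model open. We show that the minimax regret is
$$\Theta\big(\min\{G,G^2\}\,\min\{K,d\}\big)$$
for every $H\ge 6\log_2^2 d$, where $G$ is the range of the log-reward. This rate is bounded in $K$ and does not involve $H$. We attain it in polynomial time for integer features under a completeness condition, which follows from the earlier assumption outside a null set of rewards. The algorithm explores by adding a random *imaginary* vector to its parameter estimate. With arbitrary real features and only the optimal values linear, a second polynomial-time algorithm has regret $O(gd)$, which is optimal in terms of $g$. Finally, we remove the factor $\log d$ from the earlier oracle-sampling lower bound and show that the resulting rate $dH\log(1+K/d)$ is tight.

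## 1 INTRODUCTION

A GFlowNet builds an object $x$ by walking $H$ steps through a directed acyclic graph (DAG). It is trained to produce $x$ with probability proportional to a reward $R(x)$ (Bengio et al., 2021). Once the backward policy is fixed, training is an entropy-regularized control problem with deterministic transitions (Tiapkin et al., 2024). The regret of policies $\pi^1,\dots,\pi^K$ is
$$\mathrm{Reg}(K)=\sum_{k=1}^K D_{\mathrm{KL}}(P_{\pi^k}\|P^\star),$$
where $P^\star$ is the target distribution on trajectories.

The closest work is Anonymous (2026), which we call [A]. It assumes exact reward evaluations. It also assumes that every value function its optimistic algorithm can generate is linear in $d$ known features, with coefficient norm at most $L$. Its Theorem 4.3 states that
$$\mathbb E[\mathrm{Reg}(K)]\le g^2H^2d\log\Big(1+\frac{4L^2K}{g^2d}\Big).\tag{1}$$
The value range $g$ is at least $(H-1)\log 2$ on any branching DAG, so the coefficient of the logarithm is at least of order $dH^4$. For a different experiment, in which the learner receives samples from $P^\star$, [A] proves a lower bound of order $\frac{dH}{\log d}\log(1+K/d)$. It asks for bounds that match within one model.

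Several other lines of work are related.

- Logarithmic regret is known for KL-regularized problems with noisy feedback (Zhao et al., 2025; Ji et al., 2026).
- For unregularized deterministic systems, Wen & Van Roy (2013) bound the regret by the range of the return times the eluder dimension, which is $dH$ for stagewise linear classes. Du et al. (2020) give a recursive algorithm for such systems.
- Wu et al. (2024) and Mhammedi et al. (2026) give efficient algorithms for unregularized deterministic systems under linear Bellman completeness.
- Hu et al. (2026) analyze the convergence of GFlowNet balance losses under coverage conditions. Liu et al. (2026) study reverse-KL learning from a teacher that reveals its probabilities.

These results do not answer the question: *what is the smallest achievable regret of a GFlowNet with a linear representation, and can an efficient algorithm achieve it?*

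Our answers are below, with $\psi(G)=\min\{G,G^2\}$. The lower bounds hold in the parameter ranges given in Section 3.

| Setting | Bound in [A] | This paper |
|---|---|---|
| Known DAG, complete integer features | (1) | $\Theta(\psi(G)\min\{K,d\})$, in polynomial time |
| Known DAG, linear optimal values | (1), under a stronger assumption | $\Theta(\psi(G)\min\{K,d\})$; also $O(g\min\{K,d\})$ in polynomial time |
| DAG seen only along sampled trajectories | (1), under a stronger assumption | $\Theta(g\min\{K,dH\})$, in polynomial time |
| Oracle sampling | $\Omega(\frac{dH}{\log d}\log(1+\frac Kd))$ | $\Theta(dH\log(1+\frac Kd))$ |

The main difficulty is computational. At most $d$ episodes can reveal anything new about an exactly observed linear log-reward. However, steering toward one informative trajectory can cost $\Omega(H)$ in KL divergence. Raising the weight of all informative trajectories at once avoids this cost, but the resulting reward is not log-linear, so the representation does not help to sample from it. We use a random bonus that vanishes on every trajectory whose reward is already determined, and has the same mean on all the others. The resulting flow is a combination of two log-linear flows, one with a complex parameter. We evaluate both through integer relations among the features.

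Some ingredients are borrowed. Predicting on the span of past features, and recursing elsewhere, goes back to Li et al. (2011), Wen & Van Roy (2013) and Du et al. (2020). Wu et al. (2024) confine real-valued exploration noise to the null space of the data. Optimism that holds only with constant probability is familiar from Thompson sampling (Abeille & Lazaric, 2017). To our knowledge, the imaginary perturbation is new.

## 2 PRELIMINARIES

Logarithms are natural unless a base is shown, and $c$ denotes a positive universal constant. Running times count exact arithmetic operations, evaluations of elementary functions, and queries for the outgoing edges of a state.

### 2.1 DAG, target distribution, and soft values

The finite DAG has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\mathcal X$, and every state lies on a path from $s_0$ to $\mathcal X$. The children of $s$ form the set $\mathcal A(s)$, and $\mathcal E_h$ is the set of edges leaving $\mathcal S_h$. Let $\rho(s,s')$ be the log-probability of $s$ given $s'$ under the backward policy. For a trajectory $\tau=(s_0,\dots,s_H=x)$, put
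$$\mu(\tau)=\exp\sum_{h<H}\rho(s_h,s_{h+1}),\qquad P^\star(\tau)\propto\mu(\tau)R(x).$$
The optimal values are $V^\star(x)=\log R(x)$ on $\mathcal X$ and
$$V^\star(s)=\log\sum_{s'\in\mathcal A(s)}e^{\rho(s,s')+V^\star(s')}.\tag{2}$$
The policy $\pi^\star(s'|s)\propto e^{\rho(s,s')+V^\star(s')}$ generates $P^\star$.

**Assumption 2.1 (Boundedness, as in [A]).** *For known constants, $\underline\iota\le\log R\le\overline\iota$, $\underline\rho\le\rho\le\overline\rho$, and $|\mathcal A(s)|\le a_{\max}$.*

Write $G=\overline\iota-\underline\iota>0$. The range $g$ in (1), and a slightly larger quantity $\kappa$, are
$$g=G+H(\overline\rho-\underline\rho)+(H-1)\log a_{\max},\qquad \kappa=g+\log a_{\max}.$$
Thus $\kappa\le2g$ when $H\ge2$. There are at most $a_{\max}^H$ trajectories, so
$$P^\star(\tau)\ge e^{-\kappa}\quad\text{for every }\tau.\tag{3}$$

### 2.2 Learning protocol and linear representations

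Each edge $a$ has a feature $\phi(a)\in\mathbb R^d$. We write $\phi(\tau)$ for the feature of the last edge of $\tau$. In episode $k$, the learner chooses a Markov policy $\pi^k$, draws $\tau^k\sim P_{\pi^k}$, and observes the reward of its terminal state. It has no other access to $R$.

By default the DAG, $\rho$ and $\phi$ are known, and an efficient learner inspects polynomially many states per episode. An *on-trajectory* learner is more restricted: it sees the outgoing edges of a state, with their values of $\rho$ and $\phi$, only when an episode visits that state. The algorithm of [A] is of this kind.

**Assumption 2.2 (Realizability).** *For each $h$ there is $\theta_h\in\mathbb R^d$ such that $V^\star(s')=\theta_h^\top\phi(s,s')$ on $\mathcal E_h$.*

No norm bound is imposed. We put $\theta^\star=\theta_{H-1}$, so that $\log R(x)=\theta^{\star\top}\phi(\tau)$. For $\theta\in\mathbb C^d$, define $Z_\theta(a)=\exp(\theta^\top\phi(a))$ on $\mathcal E_{H-1}$, and on earlier edges
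$$Z_\theta(s,s')=\sum_{s''\in\mathcal A(s')}e^{\rho(s',s'')}Z_\theta(s',s'').\tag{4}$$
Then $\log Z_{\theta^\star}(s,s')=V^\star(s')$.

More generally, let $F$ solve recursion (4) with arbitrary positive values $\widetilde R$ on $\mathcal E_{H-1}$. By telescoping, the Markov policy $\pi(s'|s)\propto e^{\rho(s,s')}F(s,s')$ generates the distribution proportional to $\mu\widetilde R$.

**Assumption 2.3 (Completeness).** *Assumption 2.2 holds, and for every $\theta\in\mathbb R^d$ and every $h$, the function $\log Z_\theta$ is linear in $\phi$ on $\mathcal E_h$.*

**Lemma 2.4 (Relation between the assumptions).** *(a) The representation assumption of [A] implies Assumption 2.2.*

*(b) Fix the DAG, $\rho$ and $\phi$. The set of $\theta\in\mathbb R^d$ for which $\log Z_\theta$ is linear at every stage is either all of $\mathbb R^d$ or Lebesgue-null.*

The proof is in Appendix B.1. Thus realizability implies completeness unless the features work only for a null set of reward parameters.

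## 3 LOWER BOUNDS

We begin with the protocol in which the upper bounds are proved.

**Theorem 3.1 (Regret lower bound).** *Let $d\ge2$, $G>0$ and $H\ge6\log_2^2d$. There is a known DAG with $a_{\max}=2$ and features in $\{-1,0,1\}^d$ with the following property. For every learner and every $K$, some reward satisfying Assumptions 2.1 and 2.3 gives*
$$\mathbb E[\mathrm{Reg}(K)]\ge c\,\psi(G)\min\{K,d\}.$$

The next theorem is stated in the parameters of (1). Its instances have one-hot features, so every value function is linear and the assumption of [A] holds with $L=O(g\sqrt d)$.

**Theorem 3.2 (Lower bounds in terms of $g$).** *Let $d\ge4$, $H\ge2\log_2d$ and $G\ge H\log(2d)$. On instances with $a_{\max}=2$ and one-hot features:*

*(a) every learner has worst-case expected regret at least $c\,g\min\{K,d\}$;*

*(b) every on-trajectory learner has worst-case expected regret at least $c\,g\min\{K,dH\}$.*

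We turn to the oracle-sampling experiment of [A]. Both $R$ and $\rho$ are hidden, and $\pi^k$ is computed from $k-1$ independent samples of $P^\star$. Denote the regret in this experiment by $\mathrm{Reg}^\star(K)$.

**Theorem 3.3 (Sharp oracle bound).** *(a) Let $d\ge8$ and $H\ge2\log_2d$. There is a DAG with $a_{\max}=2$, at most $d$ edges per stage and $R\equiv1$, together with a family of backward policies whose probabilities are at least $1/8$, such that every estimator satisfies*
$$\sup_\rho\mathbb E[\mathrm{Reg}^\star(K)]\ge c\,dH\log(1+K/d).$$

*(b) Suppose that $\log R$ is linear in $\phi$, that $\rho$ is linear in $\phi$ at each stage, and that $G+H(\overline\rho-\underline\rho)\le C_0H$ with $C_0\ge1$. Then some estimator satisfies $\mathbb E[\mathrm{Reg}^\star(K)]\le10\,C_0\,dH\log(1+K/d)$.*

The lower bounds are proved in Appendix A, and part (b) in Appendix D. With one-hot edge features, the family in (a) satisfies the conditions of (b) with a universal $C_0$, so the two parts match. The construction of [A] spends $\log_2d$ steps choosing each coordinate. Ours moves between coordinates along an expander, using a constant number of steps per move.

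Theorem 3.3 does not limit a learner that observes rewards. Its factor $H$ counts unknown parameters: the family has order $dH$ of them, and the family of [A] has order $dH/\log d$. If $\rho$ is known and Assumption 2.2 holds, Proposition D.1 bounds even the oracle regret by $G+8d\log(1+KG/d)$.

## 4 UPPER BOUNDS UNDER RANDOMIZED OPTIMISM

Before episode $k$, let $U$ be the span of $\phi(\tau^1),\dots,\phi(\tau^{k-1})$. Call a trajectory *new* if $\phi(\tau)\notin U$. The rewards of all other trajectories are determined by linearity, and at most $d$ episodes draw a new trajectory.

Our first algorithm uses integer features, which include indicators, counts and rescaled fixed-point numbers.

---

**Algorithm 1** Optimism by imaginary perturbation

Set $\gamma=e^{2G}-1$. In episode $k=1,2,\dots$:

1. Find $\hat\theta\in\mathbb R^d$ that reproduces all observed log-rewards and satisfies $\underline\iota-G\le\hat\theta^\top\phi(\tau)\le\overline\iota+G$ for every $\tau$.
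2. Compute integer vectors $v_1,\dots,v_r$ forming a basis of $U^\perp$. Draw $t_1,\dots,t_r$ independently and uniformly from $[0,2\pi]$, and put $u=\sum_jt_jv_j$.
3. Define
$$F(a)=\Big(1+\frac\gamma2\Big)Z_{\hat\theta}(a)-\frac\gamma2\,\mathrm{Re}\,Z_{\hat\theta+\mathrm iu}(a),\qquad\pi^k(s'|s)\propto e^{\rho(s,s')}F(s,s').$$
4. Draw $\tau^k$ from $\pi^k$. If it is new, store its feature and log-reward.

---

Step 1 is feasible because $\theta^\star$ qualifies. Since (4) is linear, step 3 samples from the distribution proportional to $\mu\widetilde R$, where
$$\widetilde R(\tau)=e^{\hat\theta^\top\phi(\tau)}\big(1+\gamma\chi(\tau)\big),\qquad\chi(\tau)=\frac{1-\cos(u^\top\phi(\tau))}2\in[0,1].\tag{5}$$

Our second algorithm needs neither completeness nor integrality. At each stage it stores edges $(s,s')$ labeled with $V^\star(s')$. An edge is *known* if its feature lies in the span of the stored features at its stage, in which case its label follows by linearity. A nonterminal state is *resolved* if all its outgoing edges are known.

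---

**Algorithm 2** Exact labeling with simulated trials

Fix $p\in(0,1]$, start with no labels, and repeat the following trial.

1. Let $\pi$ equal $\pi^\star$ at resolved states. At any other state, let it take the first edge that is not known.
2. With probability $p$, play $\pi$ as the next episode. Otherwise, simulate a trajectory of $\pi$ without evaluating $R$.
3. If the trajectory meets an unresolved state, let $s_h$ be the last one.
   - If $h<H-1$, then $s_{h+1}$ is resolved. Label $(s_h,s_{h+1})$ using (2).
   - If $h=H-1$ and the trial was an episode, label the last edge with the observed log-reward.

---

### 4.1 Regret Analysis

**Theorem 4.1 (Minimax regret in polynomial time).** *Suppose Assumptions 2.1 and 2.3 hold and the features are integer vectors. Then Algorithm 1 satisfies, for every $K$,*
$$\mathbb E[\mathrm{Reg}(K)]\le48\,\psi(G)\min\{K,d\}.$$
*With probability at least $1-\zeta$,*
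$$\sup_K\mathrm{Reg}(K)\le48\,\psi(G)\big(2d+5\log(1/\zeta)\big).$$
*Each episode takes $\mathrm{poly}(d,H,a_{\max},\log M)$ operations, where $M\ge2$ bounds $\|\phi\|_\infty$, $|\underline\iota|/G$ and $|\overline\iota|/G$.*

This matches Theorem 3.1 up to a universal constant. When $G$, $a_{\max}$ and the range of $\rho$ are constants, it replaces the order $dH^4\log K$ of (1) by $d$.

**Theorem 4.2 (Realizability alone).** *Suppose Assumptions 2.1 and 2.2 hold, with arbitrary real features.*

*(a) Some learner, not necessarily efficient, has $\mathbb E[\mathrm{Reg}(K)]\le2\psi(G)\min\{K,d\}$.*

*(b) Algorithm 2 with $p=1/H$ uses $O(H^2a_{\max}d^2)$ expected operations per episode, and*
$$\mathbb E[\mathrm{Reg}(K)]\le\kappa\min\{K,2d\}.$$
*With probability at least $1-\zeta$, it has $\sup_K\mathrm{Reg}(K)\le\kappa(4d+5\log(1/\zeta))$.*

*(c) Algorithm 2 with $p=1$ is an on-trajectory learner, and $\mathbb E[\mathrm{Reg}(K)]\le\kappa\min\{K,dH\}$.*

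By Lemma 2.4, this theorem covers every instance to which (1) applies. For $H\ge2$, part (b) removes a factor of order $gH^2\log(1+4L^2K/(g^2d))$ from (1). Parts (a), (b) and (c) match Theorems 3.1, 3.2(a) and 3.2(b), respectively. Both upper-bound theorems are proved in Appendix C.

### 4.2 Proof Sketch

Each proof charges regret to the growth of a linear span. The first lemma says that errors confined to a set cost no more than the mass of that set allows.

**Lemma 4.3 (Localized error).** *Let $\widetilde P\propto P^\star e^\Delta$, where $|\Delta|\le w$ and $\Delta=0$ outside a set $\mathcal N$. Then*
$$D_{\mathrm{KL}}(\widetilde P\|P^\star)\le\psi(w)\big(\widetilde P(\mathcal N)+P^\star(\mathcal N)\big).$$

We apply it to the set $\mathcal N$ of new trajectories. The bonus $\chi$ vanishes off $\mathcal N$ and has mean $1/2$ at every point of $\mathcal N$. On average, this gives $\mathcal N$ at least half of its target mass. The expected regret of an episode is therefore $O(\psi(G))$ times the probability that $U$ grows. The second lemma sums these charges.

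**Lemma 4.4 (Counting).** *Let $X_t,Y_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $\mathbb E[X_t|\mathcal F_{t-1}]\le\mathbb E[Y_t|\mathcal F_{t-1}]$ and $\sum_tY_t\le N$ almost surely. Then $\mathbb E\sum_tX_t\le N$. With probability at least $1-\zeta$, $\sum_tX_t\le2N+5\log(1/\zeta)$.*

It remains to compute $Z_{\hat\theta+\mathrm iu}$. A real linear relation among features would require complex powers, which depend on a choice of branch. An integer relation gives an unambiguous identity. Integer relations suffice because a chain of lattices generated by bounded integer vectors is short.

**Lemma 4.5 (Evaluation).** *Under the hypotheses of Theorem 4.1, each of the following takes $\mathrm{poly}(d,H,a_{\max},\log M)$ operations:*

*(a) computing $Z_\theta(a)$ for a given edge $a$ and any $\theta\in\mathbb C^d$ at which $Z_\theta$ vanishes on no edge;*

*(b) finding a trajectory that maximizes $\theta^\top\phi(\tau)$, for real $\theta$;*

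*(c) performing step 1 of Algorithm 1.*

## 5 CONCLUSION

With exact rewards and linear optimal values, the minimax regret of a GFlowNet is of order $\psi(G)\min\{K,d\}$. The horizon enters when the DAG must be explored on-trajectory or the backward policy is hidden. The logarithm of $K$ enters when reward values are replaced by samples.

Our results assume exact representations and exact arithmetic. It remains open whether polynomial time suffices for the rate $\psi(G)d$ with arbitrary real features, or on the null set of rewards where realizability holds without completeness. In those cases our efficient guarantee is $O(\kappa d)$.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A LOWER BOUNDS

A construction of depth less than $H$ is extended by single-child states, and unused feature coordinates are zero. In each proof we bound the regret averaged over a prior, which is at most the worst-case regret.

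### A.1 Search constructions and proof of Theorem 3.2

**Lemma A.1.** *Consider a random instance with the following properties.*

- *There are $N\ge2$ marked states, at most one on any trajectory. One of them, chosen uniformly, is special.*
- *There are at most $d$ terminal states. One of them, $x^\star$, is reached only through the special state and has log-reward $G\ge4\log d$. The others have log-reward $0$.*
- *Nothing the learner sees depends on the choice of special state until that state is visited.*

*Then $\mathbb E[\mathrm{Reg}(K)]\ge\frac G8\min\{K,\lfloor N/2\rfloor\}$.*

*Proof.* Let $Q$ be the terminal marginal of $\pi^k$. Its entropy is at most $\log d$, and $P^\star(x)\le e^{-G}$ for $x\ne x^\star$. By data processing,
$$D_{\mathrm{KL}}(P_{\pi^k}\|P^\star)\ge G\big(1-Q(x^\star)\big)-\log d.$$
Let $k\le N/2$. With probability at least $1/2$, the first $k-1$ episodes miss the special state. Given such a history, the special state is uniform over at least two unvisited marked states. So $Q(x^\star)$ has conditional mean at most $1/2$, and the conditional expected divergence is at least $G/2-\log d\ge G/4$. ∎

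*Proof of Theorem 3.2.* The hypotheses give $H\ge4$, and hence $G\ge4\log d$.

(a) Take a binary tree with $m$ leaves, where $m$ is the largest power of two not exceeding $d$. Mark the terminal states, and let each edge feature be the indicator of the edge's endpoint within its layer. Lemma A.1 gives
$$\mathbb E[\mathrm{Reg}(K)]\ge\frac G{32}\min\{K,d\}.\tag{6}$$
This needs only $d\ge2$, $H\ge\log_2d$ and $G\ge4\log d$. Under the hypotheses of the theorem, $g=G+(H-1)\log2\le2G$.

(b) Let $m=2^r$ be the largest power of two with $2m+2\le d$, so that $m\ge d/8$. A binary tree of depth $r$ leads to $m$ parallel chains, which run to layer $H$. Each chain state in layers $r,\dots,H-2$ has one additional child, and these children are the marked states. Every marked state leads into one common chain that runs to layer $H$. The special state has a second child, which starts a private chain ending at $x^\star$.

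Use the uniform backward policy and one-hot features, with one coordinate reserved for the private chain. Each layer has at most $2m+2\le d$ states. The choice of special state does not affect the outgoing edges of any other state outside the private chain. Lemma A.1 therefore applies to on-trajectory learners, with
$$N=m(H-1-r)\ge mH/2\ge\max\{2,dH/16\}.$$
Finally, $g\le G+H\log(2d)\le2G$. ∎

### A.2 Exact adaptive measurements

For $\alpha>0$, let $\eta_\alpha(t)=\alpha^{-1}\cos^2(\pi t/(2\alpha))$ on $[-\alpha,\alpha]$, extended by zero. This is a rescaling of the prior used in [A]. It is a $C^1$ density with Fisher information $\pi^2/\alpha^2$. The next lemma adapts the proof of the van Trees inequality to noiseless observations.

**Lemma A.2.** *Let $\theta\in\mathbb R^D$ have density $q=\eta_\alpha^{\otimes D}$. A learner observes $n\le D$ exact inner products of $\theta$ with vectors chosen adaptively from a finite set. Then the posterior mean $\bar\theta$ satisfies*
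$$\mathbb E\|\theta-\bar\theta\|^2\ge\frac{\alpha^2(D-n)^2}{\pi^2D}.$$

*Proof.* Condition on all randomness other than $\theta$. Extend the learner and $\bar\theta$ measurably to all real observation sequences, keeping $\bar\theta$ in $[-\alpha,\alpha]^D$.

For a sequence $\sigma$ of $n$ query vectors, let $E_\sigma$ be the set of $\theta$ that produce it. Let $N_\sigma$ be the orthogonal complement of those vectors, and let $\Pi_\sigma$ be the projection onto $N_\sigma$. Translating $\theta\in E_\sigma$ by a vector of $N_\sigma$ changes no observation. So $E_\sigma$ is invariant under these translations, and $\bar\theta$ is constant along them. Integration by parts along an orthonormal basis of $N_\sigma$ gives
$$\int_{E_\sigma}\langle\Pi_\sigma(\theta-\bar\theta),\nabla q\rangle\,d\theta=-\dim(N_\sigma)\int_{E_\sigma}q\,d\theta.$$
Sum over $\sigma$, use $\dim N_\sigma\ge D-n$, and apply Cauchy–Schwarz:
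$$D-n\le\int\|\theta-\bar\theta\|\,\|\nabla q\|\,d\theta\le\Big(\mathbb E\|\theta-\bar\theta\|^2\cdot\frac{\pi^2D}{\alpha^2}\Big)^{1/2}.\qquad∎$$

### A.3 Proof of Theorem 3.1

If $G\ge4\log d$, use (6); one-hot features are complete. Otherwise $G<4\log d<2d$. Put
$$\alpha=\tfrac12\min\{G,1\},\qquad B=\min\{d,\max\{1,\lfloor G\rfloor\}\}.$$
Then $\alpha B\le G/2$ and $\alpha^2B\ge\psi(G)/8$. Let $m=2^r$ be the largest power of two with $mB\le d$, and put $D=mB>d/2$.

**Construction.** We use the block tree of [A] with a log-linear reward. In block $b\le B$, the first $r$ binary choices select $J_b\in\{1,\dots,m\}$, and one more selects $Y_b\in\{\pm1\}$. The depth is at most $4\log d\,(1+\log_2d)\le6\log_2^2d$. For $\theta\in[-\alpha,\alpha]^D$, set
$$\log R=\sum_bY_b\theta_{b,J_b}\in[-G/2,G/2].$$

The feature of an edge describes its endpoint and has $m$ coordinates for each block. A completed block contributes $Y_b$ times the indicator of $J_b$. The first uncompleted block, if any, contributes the indicator of its address bits chosen so far, which may be the empty string. Later blocks contribute zero.

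For any $\theta\in\mathbb R^D$, $\log Z_\theta$ is the sum of $Y_b\theta_{b,J_b}$ over completed blocks, plus a function of the stage and those address bits. That function is zero once all blocks are complete. Hence Assumption 2.3 holds.

**Curvature.** Let $P_\theta$ be the target and $A(\theta)$ its log-normalizer. The blocks are independent under $P_\theta$. Within a block, $P_\theta(J_b=j)\propto\cosh\theta_{b,j}$ and $\mathrm{Var}(Y_b|J_b=j)=\cosh^{-2}\theta_{b,j}$. For $\theta$ in the cube, the law of total variance gives
$$v^\top\nabla^2A(\theta)v=\sum_b\mathrm{Var}(Y_bv_{b,J_b})\ge\frac{\|v\|^2}{m\cosh^2(1/2)}\ge\frac{\|v\|^2}{2m}.$$

**Bayes risk.** Draw $\theta$ from $\eta_\alpha^{\otimes D}$. Let $Q=P_{\pi^k}$, and condition on the history $\mathcal H$ that determines it. The function $D_{\mathrm{KL}}(Q\|P_\theta)-A(\theta)$ is affine in $\theta$, so
$$\mathbb E[D_{\mathrm{KL}}(Q\|P_\theta)|\mathcal H]=D_{\mathrm{KL}}(Q\|P_{\bar\theta})+\mathbb E[A(\theta)|\mathcal H]-A(\bar\theta)\ge\frac{\mathbb E[\|\theta-\bar\theta\|^2|\mathcal H]}{4m}.$$
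If $k-1\le D/2$, Lemma A.2 bounds the expected divergence below by $\alpha^2B/(16\pi^2)\ge\psi(G)/(128\pi^2)$. At least $\min\{K,d\}/4$ episodes satisfy this condition. ∎

### A.4 Proof of Theorem 3.3(a)

We use two published facts.

- **Margulis–Gabber–Galil expanders** (Hoory et al., 2006, Theorem 8.2). For every perfect square $m$, there are eight permutations $\sigma_\omega$ of $\{1,\dots,m\}$, indexed by $\omega\in\{0,1\}^3$, with the following property. The average $\mathsf P$ of their matrices is symmetric and has norm at most $\lambda=5\sqrt2/8$ on vectors orthogonal to the constants.
- **The van Trees inequality** (Gill & Levit, 1995). Suppose a scalar parameter has prior $\eta_\alpha$, and a smooth positive model on a finite sample space has Fisher information at most $I$. Then every estimator has Bayes squared error at least $1/(I+\pi^2/\alpha^2)$.

**Construction.** Let $m$ be the largest power of four with $8m\le d$, and put $B=\lfloor(H-\log_2m)/6\rfloor$. Then $m>d/32$. Also $H-\log_2m\ge H/2+3\ge6$, so $B\ge H/24$.

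An initial binary tree selects $J_1\in\{1,\dots,m\}$. Block $b$ starts at $j=J_b$ and has six steps:
$$j\to(j,y)\to j\to(j,\omega_1)\to(j,\omega_1,\omega_2)\to(j,\omega)\to\sigma_\omega(j),$$
where $y\in\{\pm1\}$ and states in different layers are distinct. Each stage has at most $8m\le d$ edges.

At the first merge, give the parent $(j,y)$ backward probability
$$p_{b,j}(y)=\frac{e^{y\theta_{b,j}}}{2\cosh\theta_{b,j}},\qquad|\theta_{b,j}|\le\tfrac12.$$
At the second merge, give each of the eight parents probability $1/8$. All these probabilities are at least $1/8$. With $R\equiv1$, the target is
$$P_\theta(\tau)=\frac1m\prod_{b=1}^B\frac18\,p_{b,J_b}(Y_b).$$
For every $\theta$, the sequence $(J_b)$ is thus a stationary walk with transition matrix $\mathsf P$.

**Bayes risk.** Give the coordinates independent priors $\eta_{1/2}$. Condition on $n$ samples, write $\mathbb E_n$ for the posterior expectation and $\bar\theta=\mathbb E_n\theta$, and put
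$$\delta_b(j)=\mathbb E_n\log\cosh\theta_{b,j}-\log\cosh\bar\theta_{b,j}.$$
On $[-\frac12,\frac12]$, the function $\log\cosh$ takes values in $[0,\frac18]$ and has second derivative at least $\frac12$. Hence
$$\tfrac14\mathbb E_n(\theta_{b,j}-\bar\theta_{b,j})^2\le\delta_b(j)\le\tfrac18.$$
For any distribution $Q$ chosen from the data, the variational formula for KL divergence gives
$$\mathbb E_nD_{\mathrm{KL}}(Q\|P_\theta)=D_{\mathrm{KL}}(Q\|P_{\bar\theta})+\mathbb E_Q\sum_b\delta_b(J_b)\ge-\log\mathbb E_{P_{\bar\theta}}e^{-\sum_b\delta_b(J_b)}.\tag{7}$$

The learner might route through coordinates that it has estimated well. We bound this gain by the operator argument used for expander Chernoff bounds (Gillman, 1998). Let $\mathsf D_b=\mathrm{diag}(e^{-\delta_b(j)})$, let $\bar\delta_b$ be the average of $\delta_b$, and let $\Pi$ project onto the constants. We have $\mathsf P^2\preceq\lambda^2I+(1-\lambda^2)\Pi$, and $e^{-2x}\le1-x$ on $[0,\frac12]$. Therefore
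$$\|\mathsf D_b\mathsf P\|^2=\|\mathsf D_b\mathsf P^2\mathsf D_b\|\le\lambda^2+\frac{1-\lambda^2}m\sum_je^{-2\delta_b(j)}\le1-\frac7{32}\bar\delta_b.$$
The last expectation in (7) equals $m^{-1}\mathbf 1^\top\mathsf D_1\mathsf P\cdots\mathsf D_B\mathsf P\mathbf 1$, which is at most $\exp(-\frac7{64}\sum_b\bar\delta_b)$. It follows that
$$\mathbb E_nD_{\mathrm{KL}}(Q\|P_\theta)\ge\frac1{40m}\mathbb E_n\|\theta-\bar\theta\|^2.$$

One sample has Fisher information at most $1/m$ about each coordinate. Apply the van Trees inequality to each coordinate, conditionally on the others, and sum over episodes:
$$\mathbb E[\mathrm{Reg}^\star(K)]\ge\frac{mB}{40}\sum_{n=0}^{K-1}\frac1{n+4\pi^2m}\ge\frac{mB}{40}\log\Big(1+\frac K{4\pi^2m}\Big).$$
Finally, $mB\ge dH/768$, $4\pi^2m\le5d$, and $\log(1+x/5)\ge\frac15\log(1+x)$. ∎

## B REPRESENTATION AND COMPUTATION

### B.1 Proof of Lemma 2.4

(a) The policies of [A] have full support. Hence a history that contains every trajectory $n$ times is possible. After such a history, the stage-$h$ design matrix of [A] satisfies $\Lambda_h\succeq\lambda I+n\phi(a)\phi(a)^\top$ for every $a\in\mathcal E_h$, where $\lambda$ is its ridge parameter. So $\|\phi(a)\|_{\Lambda_h^{-1}}\le n^{-1/2}$.

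Lemma 4.4 of [A] bounds the Bellman residual on $a$ by $2\sqrt\lambda L\|\phi(a)\|_{\Lambda_h^{-1}}$. Log-sum-exp is nonexpansive in the supremum norm, so the generated values lie within $2H\sqrt\lambda L/\sqrt n$ of $V^\star$. By assumption they lie in the feature span at every stage. This span is closed, and we let $n\to\infty$.

(b) Take the squared Euclidean distance from $(\log Z_\theta(a))_{a\in\mathcal E_h}$ to the space of functions linear in $\phi$, and sum it over $h$. This is a real-analytic function of $\theta\in\mathbb R^d$. It either vanishes identically or has a null zero set. ∎

### B.2 Proof of Lemma 4.5

(a) Suppose that edges $a,a_1,\dots,a_\ell$ of one stage satisfy $\phi(a)=\sum_jn_j\phi(a_j)$ with integers $n_j$. For real $\theta$, completeness gives
$$Z_\theta(a)=\prod_jZ_\theta(a_j)^{n_j}.\tag{8}$$
After the negative powers are cleared, both sides are entire functions of $\theta$ that agree on $\mathbb R^d$. Thus (8) holds at every complex $\theta$ where the factors are nonzero.

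Keep a list of evaluated edges for each stage, initially empty. Evaluate an edge $a\in\mathcal E_h$ as follows.

1. If $h=H-1$, use the definition of $Z_\theta$.
2. If $\phi(a)$ lies in the lattice generated by the features on list $h$, use (8).
3. Otherwise, evaluate the successors of $a$ recursively, apply (4), and append $a$ to list $h$.

The Hermite normal form decides lattice membership in polynomial time and supplies coefficients of polynomial bit length (Kannan & Bachem, 1979). The powers in (8) are computed by repeated squaring.

Recursive calls change only the lists of later stages. So every append strictly enlarges its lattice. Consider the covolume of that lattice within its real span. It starts at $1$ and is always at least $1$, because its square is a positive integer.

An append that raises the rank multiplies the covolume by at most $M\sqrt d$, and there are at most $d$ such appends. Every other append divides the covolume by at least $2$. Each list therefore has length at most $d+d\log_2(M\sqrt d)$. Each append accounts for at most $a_{\max}$ recursive calls, which proves (a).

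(b) For real $\theta$, the limit
$$v(a)=\lim_{\beta\to\infty}\beta^{-1}\log Z_{\beta\theta}(a)$$
is the maximum of $\theta^\top\phi(\tau)$ over trajectories through $a$. In this limit, (4) becomes a maximum over successors and (8) becomes $v(a)=\sum_jn_jv(a_j)$. The same recursion therefore evaluates $v$. Following a maximizing edge at each state gives a maximizing trajectory.

(c) Let $\mathcal C$ be the affine space of parameters that reproduce the observations. If it is a single point, return that point. Otherwise, apply (b) to $\theta$ and $-\theta$. This either certifies the inequalities in step 1 or returns a violated one, so it is a separation oracle.

Choose a nonsingular submatrix of maximal size in the matrix of terminal features. By Cramer's rule, $\log R$ has a representing parameter $\theta^\star$ of norm at most $R_0=\sqrt d\,G(dM)^d$. Every point of $\mathcal C$ within distance $r_0=G/(M\sqrt d)$ of $\theta^\star$ is feasible. This small ball lies in the ball of radius $2R_0$ about the minimum-norm point of $\mathcal C$.

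Given a separation oracle and such a pair of balls, the ellipsoid method finds a feasible point in $O(d^2\log(2R_0/r_0))$ iterations (Grötschel et al., 1988). Here this is $O(d^3\log(dM))$. ∎

## C REGRET DECOMPOSITIONS AND PROOFS

### C.1 Proof of Lemma 4.3

Let $P_t\propto P^\star e^{t\Delta}$, so that $P_0=P^\star$ and $P_1=\widetilde P$. Then
$$D_{\mathrm{KL}}(P_1\|P_0)+D_{\mathrm{KL}}(P_0\|P_1)=\mathbb E_{P_1}\Delta-\mathbb E_{P_0}\Delta=\int_0^1\mathrm{Var}_{P_t}(\Delta)\,dt.$$
The middle expression is at most $w(P_1(\mathcal N)+P_0(\mathcal N))$. The last is at most $w^2\max_tP_t(\mathcal N)$.

Put $S_t=\sum_{\tau\in\mathcal N}P^\star(\tau)e^{t\Delta(\tau)}$. Then
$$P_t(\mathcal N)=\frac{S_t}{S_t+1-P^\star(\mathcal N)}.\tag{9}$$
This is nondecreasing in $S_t$, and $S_t$ is convex in $t$. The maximum over $[0,1]$ is therefore attained at an endpoint. Taking the smaller of the two bounds proves the lemma. ∎

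### C.2 Proof of Lemma 4.4

The bound in expectation follows by summing. By convexity, $(3/2)^{X_t}\le1+X_t/2$ and $2^{-Y_t}\le1-Y_t/2$. The arithmetic–geometric mean inequality gives
$$\big((3/2)^{X_t}2^{-Y_t}\big)^{1/2}\le1+(X_t-Y_t)/4.$$
The running product of the left side is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\zeta$ with probability at least $1-\zeta$. On that event,
$$\sum_tX_t\le\frac{N\log2+2\log(1/\zeta)}{\log(3/2)}\le2N+5\log(1/\zeta).\qquad∎$$

### C.3 Proof of Theorem 4.1

Condition on the history $\mathcal F_{k-1}$, which fixes $U$ and $\hat\theta$ but not $u$. Let $\mathcal N$ be the set of new trajectories. By (5), $P_{\pi^k}\propto P^\star e^\Delta$ with
$$\Delta(\tau)=(\hat\theta-\theta^\star)^\top\phi(\tau)+\log(1+\gamma\chi(\tau)).$$
Both $\hat\theta-\theta^\star$ and $u$ are orthogonal to $U$, so $\Delta=0$ outside $\mathcal N$. The first term lies in $[-2G,2G]$, and the second lies in $[0,2G]$. Since $\psi(4G)\le16\psi(G)$, Lemma 4.3 gives
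$$D_{\mathrm{KL}}(P_{\pi^k}\|P^\star)\le16\,\psi(G)\big(P_{\pi^k}(\mathcal N)+P^\star(\mathcal N)\big).\tag{10}$$

Next we bound $P^\star(\mathcal N)$. Because $1+\gamma\chi\ge(1+\gamma)\chi=e^{2G}\chi$, we have $e^\Delta\ge\chi$. Put $S=\sum_{\tau\in\mathcal N}P^\star(\tau)\chi(\tau)$. Then $S\le S_1$ and $S\le P^\star(\mathcal N)$, so (9) gives
$$P_{\pi^k}(\mathcal N)\ge\frac S{S+1-P^\star(\mathcal N)}\ge S.$$
If $\tau\in\mathcal N$, some $v_j^\top\phi(\tau)$ is a nonzero integer. Hence $u^\top\phi(\tau)$ is uniform modulo $2\pi$, and $\mathbb E_u\chi(\tau)=1/2$. It follows that
$$P^\star(\mathcal N)=2\,\mathbb E_uS\le2\,\mathbb E_uP_{\pi^k}(\mathcal N).\tag{11}$$

Set $X_k=D_{\mathrm{KL}}(P_{\pi^k}\|P^\star)/(48\psi(G))$ and $Y_k=\mathbf 1\{\tau^k\in\mathcal N\}$. By (10) and (11), $X_k\in[0,1]$ and $\mathbb E[X_k|\mathcal F_{k-1}]\le\mathbb E[Y_k|\mathcal F_{k-1}]$. Each new trajectory raises $\dim U$, so $\sum_kY_k\le d$. Lemma 4.4, together with $X_k\le1$, gives both regret bounds.

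For the running time, fix an edge $a$. The map $(t_1,\dots,t_r)\mapsto|Z_{\hat\theta+\mathrm iu}(a)|^2$ is real-analytic and positive at the origin, so it is almost surely nonzero. There are finitely many edges, so Lemma 4.5 applies almost surely. An episode needs step 1, one Gaussian elimination on at most $d$ stored integer vectors, and at most $2Ha_{\max}$ evaluations of $Z$. ∎

### C.4 Proof of Theorem 4.2

(a) Give each new trajectory the reward $e^{\overline\iota}$, and give every other trajectory its true reward. This weight depends only on the last edge, so a Markov policy generates the corresponding distribution.

Here $0\le\Delta\le G$, and $\Delta=0$ outside $\mathcal N$. By (9), $P^\star(\mathcal N)\le P_{\pi^k}(\mathcal N)$. Lemma 4.3 then bounds the divergence by $2\psi(G)P_{\pi^k}(\mathcal N)$. Apply Lemma 4.4 as in Appendix C.3.

(b), (c) By induction and Assumption 2.2, all stored and extrapolated labels are exact. If a trajectory meets only resolved states, then $P_\pi(\tau)=P^\star(\tau)$. For any other trajectory, (3) gives $\log(P_\pi(\tau)/P^\star(\tau))\le\kappa$. Hence
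$$D_{\mathrm{KL}}(P_\pi\|P^\star)\le\kappa\,P_\pi(\tau\text{ meets an unresolved state}).\tag{12}$$

In trial $t$, let $\pi_t$ be the policy and let $C_t$ indicate that the trial is an episode. Let $I_t$ indicate that the last unresolved state lies in a layer $h<H-1$, and let $I_t'$ indicate that it lies in layer $H-1$. Define
$$X_t=C_t\,D_{\mathrm{KL}}(P_{\pi_t}\|P^\star)/\kappa,\qquad Y_t=p\,I_t+C_tI_t'.$$
Both lie in $[0,1]$. Given the past, $C_t$ is independent of the trajectory. So (12) gives
$$\mathbb E[X_t|\mathcal F_{t-1}]\le p\,\mathbb E[I_t+I_t'|\mathcal F_{t-1}]=\mathbb E[Y_t|\mathcal F_{t-1}].$$

When $I_t=1$, one of the first $H-1$ spans grows. When $C_tI_t'=1$, the last span grows. Therefore $\sum_tY_t\le p(H-1)d+d$. This is at most $2d$ for $p=1/H$, and equals $dH$ for $p=1$. Lemma 4.4 and the bound $\kappa$ on each episode give the regret claims.

With orthonormal bases for the spans, a trial costs $O(Ha_{\max}d^2)$ operations. An episode takes $1/p$ trials in expectation. For $p=1$, the algorithm inspects only states visited in episodes. ∎

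## D MATCHING UPPER BOUND FOR ORACLE SAMPLING

This appendix certifies that Theorem 3.3(a) cannot be improved. Shrinking a convex parameter set under a uniform prior is a standard device (Hazan et al., 2007; Lee et al., 2024). We apply it to a discounted likelihood, so that the volume terms telescope. Write $\mathrm{osc}(f)=\max f-\min f$.

**Proposition D.1.** *Let $\mu_0$ be a known product of positive edge weights. Let $\mathcal V$ be a known linear space, of dimension at most $D$, of trajectory functions that are sums of edge terms. Put $P_f\propto\mu_0e^f$. Suppose that $P^\star=P_{f^\star}$ with $f^\star\in\mathcal V$ and $\mathrm{osc}(f^\star)\le\Gamma$. Then some estimator that outputs Markov policies satisfies*
$$\mathbb E[\mathrm{Reg}^\star(K)]\le\Gamma+8D\log(1+K\Gamma/D).$$

*Proof.* Every $P_f$ is generated by a Markov policy. Identify functions that differ by a constant. Then $\Theta=\{f\in\mathcal V:\mathrm{osc}(f)\le\Gamma\}$ is a convex body of dimension at most $D$. Let $\nu$ be the uniform probability measure on it. The loss
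$$\ell_n(f)=\log\frac{P^\star(\tau^n)}{P_f(\tau^n)}$$
is convex, vanishes at $f^\star$, is at most $2\Gamma$ on $\Theta$, and satisfies $\mathbb Ee^{-\ell_n(f)}=1$.

**The estimator.** Let $n_0=\lceil D/\Gamma\rceil$. Put $\beta_n=1$ for $n\le n_0$ and $\beta_n=1-1/n$ afterward. Define
$$T_0=0,\qquad T_n=\beta_nT_{n-1}+\ell_n,\qquad W_n=-\min_\Theta T_n\ge0.$$
By induction, the total weight $m_n$ of the losses in $T_n$ lies in $[(n+1)/2,n]$ for $n\ge1$.

For $k\le n_0$, play $P_0$, at cost at most $\Gamma$. For $k>n_0$, play $P_{\hat f}$, where $\hat f$ minimizes $T_{k-1}$ over $\Theta$. Finding $\hat f$ does not require knowing $P^\star$.

Up to an affine function, $T_{k-1}$ is $m_{k-1}$ times the log-normalizer of $P_f$. Its Bregman divergence from $\hat f$ to $f^\star$ is therefore $m_{k-1}D_{\mathrm{KL}}(P_{\hat f}\|P^\star)$. First-order optimality of $\hat f$ gives
$$D_{\mathrm{KL}}(P_{\hat f}\|P^\star)\le\frac{W_{k-1}}{m_{k-1}}\le2(1-\beta_k)W_{k-1}.\tag{13}$$

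**The potential.** Put $\Phi_n=\log\int e^{-T_n}d\nu$, so that $\Phi_0=0$. For a minimizer $\hat f$ of $T_{n-1}$, convexity gives
$$T_{n-1}\big(\beta_nf+(1-\beta_n)\hat f\big)\le\beta_nT_{n-1}(f)-(1-\beta_n)W_{n-1}.$$
Integrating over this shrunken copy of $\Theta$ yields
$$e^{\Phi_{n-1}}\ge\beta_n^D\,e^{(1-\beta_n)W_{n-1}}\int e^{-\beta_nT_{n-1}}d\nu.$$
The last integral is the conditional mean of $e^{\Phi_n}$ given the first $n-1$ samples. By Jensen's inequality,
$$(1-\beta_n)\,\mathbb EW_{n-1}\le\mathbb E\Phi_{n-1}-\mathbb E\Phi_n+D\log(1/\beta_n).\tag{14}$$

**Summation.** Suppose that $K>n_0$, and put $x=K\Gamma/D>1$. On the set $(1-1/x)f^\star+\Theta/x$, convexity gives $T_K\le2\Gamma K/x=2D$. Hence $-\Phi_K\le D\log x+2D$. Also, $\sum_{n\le K}\log(1/\beta_n)=\log(K/n_0)\le\log x$. Combining (13) and (14),
$$\mathbb E[\mathrm{Reg}^\star(K)]\le n_0\Gamma+4D\log x+4D\le\Gamma+D(5+4\log x)\le\Gamma+8D\log(1+x).$$
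The last step uses $1+x\ge2\sqrt x$.

If $K\le n_0$, put $y=(K-1)\Gamma/D\le1$. The regret is then at most $\Gamma+Dy\le\Gamma+2D\log(1+y)$. ∎

*Proof of Theorem 3.3(b).* Take $\mu_0\equiv1$, and let $\mathcal V$ consist of the functions $\sum_hw_h^\top\phi(s_h,s_{h+1})$. It contains $\log(\mu R)$. Proposition D.1, with $D=dH$ and $\Gamma=C_0H$, gives
$$\mathbb E[\mathrm{Reg}^\star(K)]\le C_0H+8dH\log(1+C_0K/d).$$
The claim follows from $\log(1+C_0z)\le C_0\log(1+z)$ and $d\log(1+K/d)\ge1/2$. ∎
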